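# Finite-Group SoftmaxGRPO: Optimal-Order Objectives for General Scalar Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Hernandez et al. (2026) showed that the expected SoftmaxGRPO update tends to the gradient of the log moment-generating function of reward as the group size $M$ grows. They also showed, by an example with $M=2$, that an exact finite-group objective need not exist. We determine how closely objectives can describe the update at finite $M$. For rewards in $[0,1]$ and temperature $\tau\le 1/\log 2$, the answer is governed by $\varepsilon=e^{1/\tau}/M$. We construct an explicit monotone objective whose gradient, multiplied by a positive prompt weight, matches the update to order $\varepsilon^3$ for every reward distribution. The log moment-generating function achieves only order $\varepsilon$, and no weight and objective can improve on $\varepsilon^3$. More generally, the best approximation of the update and its curl by $k$ weighted objectives has order exactly $\varepsilon^{4k-1}$ for small $\varepsilon$.

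## 1 Introduction

Under binary rewards, the expected update of a group-based policy-gradient method is a prompt weight times the gradient of the pass probability (Davis and Recht, 2025). This factorization separates what is improved on a prompt from how much attention the prompt receives. For graded rewards, it is unclear what should take the place of the pass probability.

Hernandez et al. (2026) study this question for SoftmaxGRPO, whose advantages are a centered softmax of the group's rewards. They obtain the exact factorization for binary rewards. For bounded scalar rewards, they prove that the update converges to $\nabla\log\mathbb E e^{R/\tau}$ as $M\to\infty$. They also give a three-level example with $M=2$ in which the update is not a gradient. These results do not say how large the obstruction is, or whether it survives when a prompt weight is allowed.

We answer both questions for the unchanged algorithm. With $\varepsilon=e^{1/\tau}/M$, the contributions are as follows.

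- We construct a finite-group objective whose weighted gradient equals the update up to $O(\varepsilon^3)$, with an explicit constant. It gives the exact update direction for binary rewards and tends to the log moment-generating function.
- We prove lower bounds for every $M\ge2$ and $\tau\le1/\log2$. Every gradient has error at least of order $\min\{1,\varepsilon\}$, and every weighted gradient at least of order $\min\{1,\varepsilon\}^3$.
- We find the optimal order $\varepsilon^{4k-1}$ for any number $k$ of weighted objectives, in a norm that controls the update and its curl.

## 2 Related Work

**Objectives of group-based updates.** The closest work is Hernandez et al. (2026), which builds on the binary-reward analyses of Davis and Recht (2025) and Tajwar et al. (2026). Updates that are not gradients also arise from discounting (Nota and Thomas, 2020) and from group-dependent rewards (Gao et al., 2026). An exact objective can be obtained by choosing a different estimator, as in VIMCO (Mnih and Rezende, 2016) and OrderGrad (Parmas et al., 2026). We keep the estimator fixed and optimize over its descriptions.

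**Self-normalized weights.** Up to a mean-zero term, the SoftmaxGRPO update is a self-normalized importance-sampling estimate, so an $O(1/M)$ distance from its limit is standard (Agapiou et al., 2017). Nowozin (2018) uses higher-order moment expansions for related estimators. The same finite-group kernel appears in retraining on curated data (Ferbach et al., 2024). Our addition is to determine how much of the finite-group bias can be absorbed into objectives.

**Sums of weighted gradients.** Using Darboux's theorem to write a vector field as a sum of weighted gradients is familiar from demand theory (Chiappori and Ekeland, 1999). Our proofs also use a determinant identity of the type found by de Bruijn (1955) and the linearized step of Moser's (1965) deformation argument. The implicit mean in Eq. (4) is a concave analogue of the Orlicz premium of Haezendonck and Goovaerts (1982).

## 3 Finite-Group Objectives for SoftmaxGRPO

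### 3.1 Update rule

Fix a prompt with finitely many possible rollouts, a positive differentiable policy $\pi_\theta$, and rewards in $[0,1]$. No bound below depends on the number of possible rollouts. Other bounded rewards reduce to this case by shifting them and rescaling $\tau$. Put
$$
X=e^{R/\tau},\qquad c=e^{1/\tau},\qquad Z=\mathbb EX,\qquad n=M-1,\qquad \varepsilon=c/M .
$$
For an i.i.d. group of size $M\ge2$ with scores $g_i=\nabla_\theta\log\pi_\theta(z_i)$, the expected unclipped update is
$$
G=\mathbb E\Big[\frac1M\sum_{i=1}^M A_i g_i\Big],\qquad A_i=\frac{MX_i}{\sum_jX_j}-1. \tag{1}
$$

Let $\mu$ be the law of $X$ on $[1,c]$. A *direction* $\nu$ is a signed measure of total mass zero on the levels of $\mu$. Define the one-form
$$
\alpha_\mu(\nu)=\int M\,\mathbb E\Big[\frac{x}{x+X_1+\dots+X_n}\Big]\,d\nu(x). \tag{2}
$$
Exchangeability and the score identity give $G\cdot v=\alpha_{\mu_\theta}(\partial_v\mu_\theta)$. Every pair $(\mu,\nu)$ arises from a tabular policy, so describing $G$ for all policies is the same as describing $\alpha$.

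An *objective* is a function of $\mu$ that is $C^1$ on the open simplex over each finite set of levels. A *weight* is any function of $\mu$. Both may depend on $M$ and $\tau$. We measure an error one-form $E$ by
$$
\|\nu\|=\frac1Z\int x\,d|\nu|,\qquad
|E|_0=\sup_{\mu,\nu}\frac{|E(\nu)|}{\|\nu\|},\qquad
|E|_1=|E|_0+\sup_{\mu,\nu,\tilde\nu}\frac{|dE(\nu,\tilde\nu)|}{\|\nu\|\,\|\tilde\nu\|}. \tag{3}
$$
Here $dE$ is the exterior derivative, or curl. The normalization makes $|d\log Z|_0\le1$. A bound $|E|_0\le\delta$ implies a parameter-space error of at most $\delta\,\mathbb E[(X/Z)\|g\|]$ for every policy.

### 3.2 A third-order objective

For $\kappa>0$, let $h_\kappa\in[1,c]$ be the unique solution of the first equation below, and define $B_\kappa$ by the second:
$$
\mathbb E\,e^{\kappa(1-X/h_\kappa)}=1,\qquad
B_\kappa=\frac{h_\kappa^2}{\mathbb E[Xe^{\kappa(1-X/h_\kappa)}]}. \tag{4}
$$
Thus $h_\kappa$ is a risk-averse mean of $X$. Let $\mathbb E_\kappa$ denote integration against the Gamma density $M^2\kappa e^{-M\kappa}$, and set
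$$
J_{M,\tau}=\log\mathbb E_\kappa h_\kappa,\qquad
\omega_{M,\tau}=\frac nM\,\frac{\mathbb E_\kappa h_\kappa}{\mathbb E_\kappa B_\kappa}>0. \tag{5}
$$

**Finite-group theorem.** *For every $M\ge2$ and $\tau>0$,*
$$
\alpha=\frac nM\,\mathbb E_\kappa\Big[\frac{dh_\kappa}{B_\kappa}\Big], \tag{6}
$$
*and*
$$
\big|\alpha-\omega_{M,\tau}\,dJ_{M,\tau}\big|_0\le108\Big(1+\frac{2(c-1)}M\Big)\Big(\frac{c-1}{M-1}\Big)^3. \tag{7}
$$
*In particular, when $M\ge c$, every policy satisfies*
$$
\|G-\omega_{M,\tau}\nabla_\theta J_{M,\tau}\|\le324\,\varepsilon^3\,\mathbb E[(X/Z)\|g\|].
$$

The cubic order comes from a cancellation. The factor $B_\kappa$ varies only at second order in $\kappa$, and the error is its covariance with a quantity that varies at first order.

The objective $J_{M,\tau}$ is monotone under stochastic dominance of rewards. For binary rewards, $G$ is exactly a positive multiple of $\nabla_\theta J_{M,\tau}$. Moreover,
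$$
0\le\log Z-J_{M,\tau}\le2\varepsilon,\qquad |\alpha-d\log Z|_0\le16\varepsilon, \tag{8}
$$
which recovers the large-group limit of Hernandez et al. Appendix A proves these statements.

### 3.3 Optimal order and limitation

**Lower-bound theorem.** *There is an absolute constant $b>0$ such that, for all $M\ge2$, $c\ge2$, objectives $J$ and weights $\omega$,*
$$
|\alpha-dJ|_0\ge b\min\{1,\varepsilon\},\qquad
|\alpha-\omega\,dJ|_0\ge b\min\{1,\varepsilon\}^3. \tag{9}
$$
*Four reward levels suffice.*

No sign, continuity or size condition is placed on $\omega$, and no bound is placed on the derivatives of $J$. Going beyond third order therefore requires more than one objective. Each additional weighted objective gains exactly four orders.

**Hierarchy theorem.** *For every $k\ge1$ there are constants $b_k,C_k,\varepsilon_k>0$ with the following properties. If $\varepsilon\le\varepsilon_k$, there are smooth weights and objectives, depending on $\mu$ only through its first $4k-1$ moments, such that*
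$$
\Big|\alpha-\sum_{i=1}^k\omega_i\,dJ_i\Big|_1\le C_k\,\varepsilon^{4k-1}. \tag{10}
$$
*Conversely, for all $M\ge2$, $c\ge2$, and all $C^2$ weights and objectives,*
$$
\Big|\alpha-\sum_{i=1}^k\omega_i\,dJ_i\Big|_1\ge b_k\min\{1,\varepsilon\}^{4k-1}. \tag{11}
$$
*The lower bound needs only $2k+2$ reward levels.*

The exponent arises as follows. The $(j+1)$-st cumulant of $X$ enters the update at order $\varepsilon^j$, and the curl couples the coordinates $i\ne j$ at order $\varepsilon^{i+j}$. The first objective handles the coordinate $j=0$. Each later one removes a pair of coordinates, together with their coupling to all the others. The first pair left over is $(2k-1,2k)$. Appendix B proves the lower bounds, and Appendix C gives the construction.

| Description of the update | Optimal error | Norm | Attained by |
|---|---|---|---|
| $\nabla J$ | $\Theta(\varepsilon)$ | values | $\log Z$ |
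| $\omega\nabla J$ | $\Theta(\varepsilon^3)$ | values | Eq. (5) |
| $\sum_{i\le k}\omega_i\nabla J_i$ | $\Theta_k(\varepsilon^{4k-1})$ | values and curl | Appendix C |

**Table 1: Accuracy of finite-group objectives** for small $\varepsilon$ and $c\ge2$. The constants do not depend on temperature or group size.

**Scope of claims.** All statements concern the expected on-policy update without clipping or a reference-KL term. They hold prompt by prompt. Averaging gives a prompt-weighted sum of gradients, which need not be the gradient of a single dataset-level function. For $k\ge2$, the lower bound uses the curl, and we do not claim it in $|\cdot|_0$.

## 4 Discussion and Conclusion

The weight-times-gradient description of SoftmaxGRPO extends from binary to bounded scalar rewards with third-order error, and this order is optimal. The first two orders of the finite-group bias change the objective and the prompt weight. An obstruction to that description first appears at third order.

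The relevant scale is $e^{1/\tau}/M$. For $M=8$ and $\tau=0.1$, a setting used by Hernandez et al., this ratio is large and our upper bounds are uninformative. Eq. (9) shows that the restriction is intrinsic: in our temperature range, the worst-case error of a weighted objective can tend to zero only if $M/e^{1/\tau}\to\infty$. Sharp constants and distribution-dependent bounds remain open.

## Appendix A: Derivation of the Third-Order Objective

Write $\phi(s)=\mathbb Ee^{-sX}$ and $\phi_\nu(s)=\int e^{-sx}d\nu(x)$, so that $\phi_\nu(0)=0$. Insert $x/(x+S)=\int_0^\infty xe^{-s(x+S)}ds$ into Eq. (2) and integrate by parts:
$$
\alpha(\nu)=-M\int_0^\infty\phi^{n}\phi_\nu'\,ds=Mn\int_0^\infty\phi^{M-2}\phi'\phi_\nu\,ds. \tag{12}
$$
Differentiating the first expression in $\mu$ gives
$$
d\alpha(\nu,\tilde\nu)=Mn\int_0^\infty\phi^{M-2}\big(\phi_\nu'\phi_{\tilde\nu}-\phi_\nu\phi_{\tilde\nu}'\big)\,ds. \tag{13}
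$$

**Proof of Eq. (6).** Let $K=-\log\phi$. Its derivative $m=K'$ is the mean of $X$ under the law tilted by $e^{-sX}$, so $m\in[1,c]$. Let $s=s(\kappa)$ solve $K(s)=\kappa$. Then $h_\kappa=\kappa/s$ and $B_\kappa=h_\kappa^2/m(s)$. Define
$$
D_\kappa(\nu)=-\frac{\phi_\nu(s)}{\kappa\,\phi(s)}=\int\psi_\kappa\,d\nu,\qquad \psi_\kappa(x)=-\frac{e^{\kappa-sx}}{\kappa}.
$$
Substituting $\kappa=K(s)$ in Eq. (12) gives $\alpha=\frac nM\mathbb E_\kappa D_\kappa$.

When $\mu$ moves in direction $\nu$ at fixed $\kappa$, implicit differentiation shows that $s$ changes at rate $-\kappa D_\kappa(\nu)/m$. Hence $dh_\kappa=B_\kappa D_\kappa$, which proves Eq. (6).

**The factor $B_\kappa$ is constant to first order.** Put $a=c-1$ and $h=h_\kappa$. Under the tilted law, $-m'$ is the variance and $m''$ is the third central moment. Since $X\in[1,1+a]$,
$$
0\le-m'\le am,\qquad |m''|\le a^2m.
$$
The number $h$ is the average of the nonincreasing function $m$ over $[0,s]$, and $m(0)=Z$. Writing $m=m(s)$, we obtain
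$$
1\le m\le h\le Z,\qquad s\le\kappa,\qquad Z-m\le a\kappa,\qquad Z/h\le1+a\kappa. \tag{14}
$$
Also $Z-h\le aZs/2$, and the trapezoid rule gives $|h-(Z+m)/2|\le a^2Zs^2/12$. Therefore
$$
|h^2-Zm|=\Big|(Z-h)^2+2Z\Big(h-\frac{Z+m}2\Big)\Big|\le\frac5{12}a^2Z^2\kappa^2.
$$
If $a\kappa\le Z/2$, then $m\ge Z/2$, and we divide this inequality by $Zm$. If $a\kappa>Z/2$, then $1\le B_\kappa\le Z^2$ gives $|B_\kappa/Z-1|\le Z-1\le Z^2/4$. In both cases,
$$
|B_\kappa/Z-1|\le(a\kappa)^2. \tag{15}
$$

**The form $D_\kappa$ is close to $d\log Z$.** For $x\in[1,c]$ we have $Z\psi_\kappa'(x)=(Z/h)e^{\kappa(1-x/h)}$ and $-a\le1-x/h\le\min\{a,1\}$. By Eq. (14),
$$
1-a\kappa\le Z\psi_\kappa'(x)\le(1+a\kappa)e^{\kappa\min\{a,1\}}\le1+2a\kappa e^\kappa.
$$
Integrate from $1$ to $x$ and then against $\nu$, which has mass zero. This yields
$$
|D_\kappa-d\log Z|_0\le2a\kappa e^\kappa. \tag{16}
$$
Since $M\ge2$ and $B_\kappa\le c^2$, this bound also justifies differentiating $\mathbb E_\kappa h_\kappa$ under the integral.

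**Proof of Eq. (7).** By Eq. (5), $\omega_{M,\tau}\,dJ_{M,\tau}=\frac nM\mathbb E_\kappa[B_\kappa D_\kappa]/\mathbb E_\kappa B_\kappa$. Consequently
$$
\alpha-\omega_{M,\tau}\,dJ_{M,\tau}
=-\frac nM\,\frac{\mathbb E_\kappa\big[(B_\kappa-\mathbb E_\kappa B_\kappa)(D_\kappa-d\log Z)\big]}{\mathbb E_\kappa B_\kappa}.
$$
Eq. (14), Jensen's inequality and $\mathbb E_\kappa\kappa=2/M$ give
$$
\mathbb E_\kappa B_\kappa\ge\mathbb E_\kappa h_\kappa\ge\frac Z{1+2a/M}. \tag{17}
$$
We have $\mathbb E_\kappa\kappa^2=6/M^2$ and $\mathbb E_\kappa[\kappa^je^\kappa]=M^2(j+1)!/n^{j+2}$. By Eqs. (15)–(17), the error is at most
$$
\frac nM\Big(1+\frac{2a}M\Big)2a^3\,\mathbb E_\kappa\Big[\Big(\kappa^2+\frac6{M^2}\Big)\kappa e^\kappa\Big]
=\Big(1+\frac{2a}M\Big)\frac{2a^3}{n^3}\Big(\frac{24M}n+\frac{12n}M\Big).
$$
The last bracket is at most $54$, which proves Eq. (7). When $M\ge c$, we have $a/n\le\varepsilon\le1$, and the bound $324\varepsilon^3$ follows.

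**Large-group limit and binary rewards.** The first part of Eq. (8) follows from $h_\kappa\le Z$ and Eq. (17). Eq. (16) gives the second:
$$
|\alpha-d\log Z|_0\le\frac1M+\frac{4aM}{n^2}\le16\varepsilon.
$$
Monotonicity under stochastic dominance is immediate from Eq. (4). For binary rewards, the only direction up to scale is $\delta_c-\delta_1$. Both $\alpha$ and $dJ_{M,\tau}$ are positive on it, because every $\psi_\kappa$ is strictly increasing. They are therefore positive multiples of each other.

## Appendix B: Lower Bounds

In this appendix, $b$ and $C$ are positive constants that depend only on $k$ and may change from line to line.

### B.1 A moment identity

Let $\sigma_0,\sigma_1$ be positive measures on $(0,\infty)$ with finite moments. On a space with basis $e_0,\dots,e_{2l}$, define a one-form and a two-form by
$$
L(e_j)=\int f^{j+1}d\sigma_0(f),\qquad W(e_i,e_j)=(i-j)\int f^{i+j+1}d\sigma_1(f).
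$$
Then
$$
(L\wedge W^l)(e_0,\dots,e_{2l})=(-1)^l\int f_0\prod_{i=1}^lf_i^2(f_i-f_0)^2\prod_{1\le i<j\le l}(f_i-f_j)^4\;d\sigma_0(f_0)\prod_{i=1}^ld\sigma_1(f_i). \tag{18}
$$
To see this, set $E_f(e_j)=f^j$ and $E_f'(e_j)=jf^{j-1}$. Then $L=\int fE_f\,d\sigma_0$ and $W=-\int f^2E_f\wedge E_f'\,d\sigma_1$. The resulting wedge product is a confluent Vandermonde determinant with one simple node and $l$ double nodes, which gives Eq. (18).

### B.2 A family with $2k+2$ reward levels

Assume $c\ge2$, and put
$$
r=2k+1,\qquad\Delta=\frac{\min\{c-1,M\}}r,\qquad\eta=\frac\Delta M.
$$
Then $\Delta\ge1/r$ and $\min\{1,\varepsilon\}/(2r)\le\eta\le1$. Consider the laws
$$
\mu_p=\delta_1+\sum_{i=1}^r\frac{p_i}\Delta(\delta_{1+i\Delta}-\delta_1),\qquad p\in\Big(0,\frac1{2r^2}\Big)^r.
$$
They are probability measures on $[1,c]$ with $Z\le2$. Jensen's inequality and $X\ge1$ give
$$
e^{-2s}\le\phi\le e^{-s},\qquad e^{-2s}\le-\phi'\le2e^{-s}.
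$$

For $0\le j\le2k$, take the finite-difference directions
$$
\nu_j=-\frac1\Delta\sum_{i=0}^{j+1}(-1)^i\binom{j+1}i\delta_{1+i\Delta}.
$$
In the coordinates $p$, these form a triangular basis that does not depend on $M$ or $c$. They satisfy $\|\nu_j\|\le C$.

With $t=Ms$ and $f(t)=(1-e^{-\eta t})/\eta$, we have $\phi_{\nu_j}=-e^{-s}\eta^jf^{j+1}/M$. Eqs. (12)–(13) become
$$
\alpha(\nu_j)=\eta^j\int_0^\infty f^{j+1}w_0\,dt,\qquad
d\alpha(\nu_i,\nu_j)=\eta^{i+j}(i-j)\int_0^\infty f^{i+j+1}w_1\,dt, \tag{19}
$$
where
$$
w_0=\tfrac nM\phi^{M-2}(-\phi')e^{-s},\qquad w_1=\tfrac nM\phi^{M-2}e^{-2s-\eta t}.
$$
Both weights lie between $\frac12e^{-3t}$ and $2e^{-t}$. Since $f\le t$, all integrals in Eq. (19) are at most $C$.

On $[0,1]$ we have $f'\ge1/e$, so these integrals are also at least $b$. Apply Eq. (18) to the images of $w_0\,dt$ and $w_1\,dt$ under $f$, and restrict its nonnegative integrand to $t_0,\dots,t_k\in[0,1]$. With $\hat\nu_j=\eta^{-j}\nu_j$, this gives
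$$
(-1)^k\big(\alpha\wedge(d\alpha)^k\big)(\hat\nu_0,\dots,\hat\nu_{2k})\ge b \tag{20}
$$
throughout the family.

**Proof of Eq. (11).** Let $\beta=\sum_{i\le k}\omega_i\,dJ_i$ and $\delta=|\alpha-\beta|_1$. Every term of $\beta\wedge(d\beta)^k$ contains $k+1$ factors chosen from $dJ_1,\dots,dJ_k$, so this form vanishes.

The left side of Eq. (20) is a fixed polynomial in the bounded numbers $\alpha(\hat\nu_j)$ and $d\alpha(\hat\nu_i,\hat\nu_j)$, $i<j$. Replacing $\alpha$ by $\beta$ changes each number by at most $C\delta\eta^{-(4k-1)}$, because $j\le4k-1$ and $i+j\le4k-1$. The polynomial changes by at least $b$. It is Lipschitz on bounded sets, so $\delta\ge b\eta^{4k-1}$.

**Proof of Eq. (9).** Take $k=1$. Use coordinates $u_0,u_1,u_2$ along $\nu_0,\nu_1,\nu_2$, centered at the midpoint of the family. The family contains a cube $[-\varrho,\varrho]^3$, where $\varrho>0$ is an absolute constant.

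Suppose first that $|\alpha-dJ|_0=\delta$. The integral of $\alpha$ around the square section $u_2=0$ has absolute value at most $C\delta$. On that square, $d\alpha(\nu_0,\nu_1)\le-b\eta$. Stokes' theorem gives $\delta\ge b\eta$.

Now suppose that $|\alpha-\omega\,dJ|_0=\delta$. We may assume that $\delta$ is below a small absolute constant, since otherwise the claim holds. As $\alpha(\nu_0)\ge b$, the product $\omega\,\partial_0J$ is bounded away from zero. Hence $\partial_0J$ never vanishes, and $|\partial_jJ/\partial_0J|\le\lambda$ for an absolute constant $\lambda$. After changing the signs of $J$ and $\omega$ if necessary, $\partial_0J>0$ on the cube.

Let $|u_1|,|u_2|\le\varrho/(2\lambda+1)$ and $v=\lambda(|u_1|+|u_2|)$. Differentiating along segments from the origin shows that
$$
J(-v,u_1,u_2)\le J(0)\le J(v,u_1,u_2).
$$
By the implicit function theorem, the level set through the origin therefore contains a $C^1$ graph $u_0=\zeta(u_1,u_2)$ over this square, with slopes at most $\lambda$.

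The tangent vectors $T_j=\nu_j+(\partial_j\zeta)\nu_0$ satisfy $dJ(T_j)=0$, so $|\alpha(T_j)|\le C\delta$. Eq. (20) gives
$$
-b\eta^3\ge(\alpha\wedge d\alpha)(\nu_0,T_1,T_2)\ge\alpha(\nu_0)\,d\alpha(T_1,T_2)-C\delta.
$$
Thus $d\alpha(T_1,T_2)\le-b\eta^3+C\delta$ on the graph. The integral of $\alpha$ around its boundary has absolute value at most $C\delta$. Stokes' theorem now yields $\delta\ge b\eta^3$.

## Appendix C: Construction of $k$ Weighted Objectives

Put $N=4k-2$, and take $\varepsilon$ small in terms of $k$. For a function or one-form $F$ on the space of laws, write $F=\mathcal O(q)$ if **both** $F$ and $dF$ are bounded by $C_kq$, with directions measured as in Eq. (3). By the Leibniz rule, such bounds multiply. If a function $F$ is $\mathcal O(q)$, then so is $dF$. With $y_0=\log Z$, we have $dy_0=\mathcal O(1)$.

### C.1 Reduction to finitely many cumulants

**Coordinates.** Define
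$$
\Lambda(t)=-M\log\phi\Big(\frac t{MZ}\Big)=t+P(t),\qquad P(t)=\sum_{j\ge1}y_jt^{j+1}\quad\text{near }t=0.
$$
The coefficient $y_j$ depends only on $M$ and the first $j+1$ moments of $X$.

For complex $|t|\le1/(4\varepsilon)$ and $s=t/(MZ)$, we have $|sX|\le1/4$. Thus $|\phi(s)-1|\le2|t|/M\le1/2$. The derivative of $\phi(t/(MZ))$ in direction $\nu$ is $\phi_\nu(s)-s\phi'(s)\,dy_0(\nu)$, whose modulus is at most $4|t|\|\nu\|/M$. It follows that $\Lambda$ and $d\Lambda$ are analytic in $t$ and bounded by $2/\varepsilon$ on this disc. Cauchy's estimates give
$$
|y_j|\le8(4\varepsilon)^j,\qquad|dy_j|_0\le8(4\varepsilon)^j\qquad(j\ge1). \tag{21}
$$
Since $-M\phi_\nu/\phi=(dP+t\Lambda'dy_0)(\nu)$, Eq. (12) reads
$$
\alpha=\frac nM\int_0^\infty\big[dP+t(1+P')\,dy_0\big](1+P')\,e^{-t-P}\,dt. \tag{22}
$$
We split this integral at $T=1/(128\varepsilon)$.

**The range $t\ge T$.** Put $\sigma=cs$, so that $\varepsilon t=Z\sigma$. Convexity gives $e^{-s(X-1)}\le1-(X-1)(1-e^{-\sigma})/c$. Therefore
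$$
\varepsilon\Lambda(t)\ge\sigma+(Z-1)(1-e^{-\sigma}).
$$
The right side is at least $Z\sigma/2$ if $\sigma\le1$, and at least $\sqrt{Z\sigma}$ if $\sigma\ge1$. Hence $\Lambda(t)\ge\sqrt{t/\varepsilon}/24$ for $t\ge T$.

In the last integral of Eq. (12), use
$$
|\phi'|\le Z,\qquad|\phi_\nu|\le t\|\nu\|/M,\qquad|\phi_\nu'|\le Z\|\nu\|,
$$
and $\phi^{M-3}\le e^{-\Lambda/2}$ for $M\ge6$. In unit directions, the part with $t\ge T$ and its derivative in $\mu$ are bounded by a constant times
$$
\int_T^\infty(1+t)^2e^{-\Lambda(t)/2}dt+T^2e^{-\Lambda(T)/2}.
$$
The second term comes from differentiating the endpoint $s=T/(MZ)$. Both terms decay faster than any power of $\varepsilon$, so this range contributes $\mathcal O(\varepsilon^{N+1})$.

**The range $t\le T$.** Let $Q(t)=\sum_{j=1}^Ny_jt^{j+1}$. Eq. (21) gives $|P|\le t/2$, $P=\mathcal O(\varepsilon t^2)$ and $P'=\mathcal O(\varepsilon t)$. It also gives
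$$
P-Q=\mathcal O(\varepsilon^{N+1}t^{N+2}),\qquad P'-Q'=\mathcal O(\varepsilon^{N+1}t^{N+1}).
$$
The function $e^{-P}$ differs from its degree-$N$ Taylor polynomial in $P$ by $\mathcal O((\varepsilon t^2)^{N+1}e^{t/2})$.

In Eq. (22), replace $e^{-P}$ by that polynomial, and then replace $P$ by $Q$. The integrand changes by $\mathcal O(\varepsilon^{N+1}(1+t)^{C_k}e^{-t/2})$. Extending the new integral to infinity costs another $\mathcal O(\varepsilon^{N+1})$. We conclude that
$$
\alpha=\frac nM\bar\alpha+\mathcal O(\varepsilon^{4k-1}),\qquad
\bar\alpha=\int_0^\infty\big[dQ+t(1+Q')\,dy_0\big](1+Q')\sum_{l=0}^N\frac{(-Q)^l}{l!}\,e^{-t}dt. \tag{23}
$$
The coefficients of $\bar\alpha$ are fixed polynomials in $y=(y_1,\dots,y_N)$. They do not involve $y_0$, $M$ or $c$.

**Nondegeneracy.** To first order in $y$, the coefficient of $dy_0$ in $\bar\alpha$ is $1+\sum_ii(i+1)!\,y_i$. For $j\ge1$, the coefficient of $dy_j$ is $(j+1)!-\sum_i(j+1)(i+j+1)!\,y_i$. At $y=0$, therefore,
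$$
\bar\alpha(\partial_j)=(j+1)!,\qquad d\bar\alpha(\partial_i,\partial_j)=(i-j)(i+j+1)!\qquad(i,j\ge0).
$$
Eq. (18), with both measures equal to $e^{-f}df$, shows that $\bar\alpha\wedge(d\bar\alpha)^{k-1}$ is nonzero on $\partial_0,\dots,\partial_{2k-2}$.

Near $y=0$, write $\bar\alpha=\Omega(y)(dy_0+\gamma)$, where $\Omega(0)=1$ and $\gamma$ is a smooth one-form in $y$ alone. Since
$$
\bar\alpha\wedge(d\bar\alpha)^{k-1}=\Omega^k(dy_0+\gamma)\wedge(d\gamma)^{k-1},
$$
the form $d\gamma$ is nondegenerate at $0$ on the first $2k-2$ coordinates of $y$.

### C.2 Absorbing the higher cumulants

We use Darboux's theorem together with the Poincaré lemma (see McDuff and Salamon, 2017): *if $\gamma_0$ is a smooth one-form near $0\in\mathbb R^{2l}$ and $d\gamma_0$ is nondegenerate at $0$, then $\gamma_0=dF_0+\sum_{i=1}^lU_i\,dV_i$ near $0$ for some smooth functions $F_0,U_i,V_i$.*

Split $y$ into low coordinates $u=(y_1,\dots,y_{2k-2})$ and high coordinates $y_j$ with $j\in H=\{2k-1,\dots,N\}$. When $k=1$ there are no low coordinates, and the one-forms and vector fields in $u$ below are zero. Let $\mathcal N$ consist of the sums of smooth multiples of
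$$
y_iy_j\,du_l\quad\text{and}\quad y_i\,dy_j\qquad(i,j\in H).
$$
Taylor expansion in the high coordinates gives
$$
\gamma\equiv\gamma_0+\sum_{j\in H}\big(y_j\gamma_j+q_j\,dy_j\big)\pmod{\mathcal N},
$$
where $\gamma_0,\gamma_j$ are one-forms in $u$ and the $q_j$ are functions of $u$.

Because $d\gamma_0$ is nondegenerate near $0$, there are smooth vector fields $v_j(u)$ with $d\gamma_0(v_j,\cdot)=\gamma_j-dq_j$. Set $\Phi(y)=u+\sum_{j\in H}y_jv_j(u)$. Taylor expansion and Cartan's formula give
$$
\Phi^*\gamma_0\equiv\gamma_0+\sum_{j\in H}\Big(y_j\,d\gamma_0(v_j,\cdot)+d\big(y_j\gamma_0(v_j)\big)\Big)\pmod{\mathcal N}.
$$
Subtracting the two expansions yields
$$
\gamma-\Phi^*\gamma_0\equiv d\sum_{j\in H}y_j\big(q_j-\gamma_0(v_j)\big)\pmod{\mathcal N}.
$$
Apply Darboux's theorem to $\gamma_0$. On a neighborhood of $y=0$ that depends only on $k$, we obtain a smooth $F$ with
$$
\gamma=dF+\sum_{i=1}^{k-1}(U_i\circ\Phi)\,d(V_i\circ\Phi)+\rho,\qquad\rho\in\mathcal N. \tag{24}
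$$

**Proof of Eq. (10).** By Eq. (21), once $\varepsilon\le\varepsilon_k$, every law has $y$ in a fixed compact subset of this neighborhood. Smooth functions of $y$ are then $\mathcal O(1)$, and those vanishing at $0$ are $\mathcal O(\varepsilon)$.

Each generator $y_iy_j\,du_l$ of $\mathcal N$ is $\mathcal O(\varepsilon^{4k-1})$. The same holds for $y_i\,dy_j$ unless $i=j=2k-1$. In that remaining case, for any smooth coefficient $q$,
$$
q(y)\,y_{2k-1}\,dy_{2k-1}=d\big(\tfrac12q(0)\,y_{2k-1}^2\big)+\mathcal O(\varepsilon^{4k-1}),
$$
and we absorb the exact term into $dF$. Eqs. (23)–(24) now give
$$
\alpha=\frac nM\,\Omega\,\Big[d(\log Z+F)+\sum_{i=1}^{k-1}(U_i\circ\Phi)\,d(V_i\circ\Phi)\Big]+\mathcal O(\varepsilon^{4k-1}).
$$
The main term is a sum of $k$ weighted differentials that depend only on the first $N+1=4k-1$ moments. The remainder bound controls both values and curl, which proves Eq. (10). ∎
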